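# A Simple Convergence Proof of the Parametric Successive Underestimation Method for Convex Multiplicative Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof that the branch-and-bound procedure of Kuno and Konno, which minimizes the product of two positive convex functions over a compact convex set, stops for every tolerance $\epsilon>0$ at an $\epsilon$-global minimum point of its master problem over the chosen parameter interval. The idea is that a short interval cannot contain four branching points, since one of them would have been rejected by comparison with the incumbent. Neither a limiting argument nor the continuity of the optimal value function is used. For a fixed problem and parameter interval, the proof bounds the number of convex subproblems by $O(\epsilon^{-1/2})$, and an example attains this order. The same argument applies, with the bound $O(\epsilon^{-1})$, when a convex function is added to the product.

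**Key words.** global minimization, convex multiplicative programming, successive underestimation, branch-and-bound, finite termination.

## 1. Introduction

In [8], Kuno and Konno showed that the product of two nonnegative convex functions can be minimized over a compact convex set, to any prescribed accuracy, by solving finitely many convex programs. They used a reduction from [7] to the minimization of a function $h$ of one positive parameter. Their procedure, called PSUM, bounds $h$ from below on an interval by an interpolating function, an idea they attribute to Tanaka, Thach and Suzuki [13], and divides the interval at the minimum point of that function. Later work includes an outer approximation method for several factors [9] and approximation schemes for linear factors [4, 6]. These are different algorithms, and we know of no published convergence proof of PSUM other than the original one.

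The original proof starts from a lemma on the intersections of the curves $a\xi+b/\xi$. It derives termination [8, Theorem 3.1] from a Lipschitz estimate for $h$, a Lipschitz estimate for the interpolating functions, and a passage to the limit along an infinite sequence of trial points. The convergence of that sequence and the existence of one Lipschitz constant for all the interpolating functions are used there without proof.

A familiar way to avoid the limit is to count trial points, as in the analyses [1, 2, 5] of the method of Piyavskii [10] and Shubert [12]. When the tolerance is tested against the best value found so far, any two trial points are a fixed distance apart [1, Section 3.1]. PSUM tests the tolerance only against the value of $h$ at the new point. The usual separation argument therefore needs an upper estimate of that value, which brings back the Lipschitz constant of $h$.

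We borrow the idea of counting but do not separate the points. Instead, one chain of three inequalities shows that a short interval contains at most three branching points. We have not found this argument in the literature. It removes both Lipschitz estimates and the limit, and it uses no property of $h$ except that its values are positive numbers. It also gives an explicit bound on the number of iterations, which [8] does not.

In Section 2, we will define the master problem and its underestimating function. The facts stated there are known, and we include their short proofs. Section 3 contains the procedure, the convergence proof and an example. In Section 4, we will apply the same proof to the generalized problem of [8].

## 2. The Master Problem and Its Underestimating Function

### 2.1. REDUCTION TO ONE PARAMETER

Let $X\subset R^n$ be nonempty, compact and convex, and let $f_1,f_2:R^n\to R$ be convex functions that are nonnegative on $X$. The problem is

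$$(\mathrm{CMP})\left|\begin{array}{ll}\text{minimize}& g(x)=f_1(x)\,f_2(x)\\ \text{subject to}& x\in X.\end{array}\right.\tag{2.1}$$

This includes the setting of [8], whose differentiability assumptions we do not need. Let $m_k=\min_{x\in X}f_k(x)$ for $k=1,2$. If some $m_k$ is zero, a minimizer of $f_k$ solves (CMP). As in [8], we therefore assume from now on that $m_1,m_2>0$.

For $\xi>0$, let

$$G(x,\xi)=\xi f_1(x)+\frac1\xi f_2(x),\qquad h(\xi)=\min_{x\in X}G(x,\xi).\tag{2.2}$$

Each value $h(\xi)$ is obtained from a convex program, an optimal solution of which we denote by $x(\xi)$. The master problem is to minimize $h$.

THEOREM 2.1. *Let $x^\circ$ be an optimal solution of* (CMP), *let $v=g(x^\circ)$, and let $\xi^\circ=\sqrt{f_2(x^\circ)/f_1(x^\circ)}$. Then $h(\xi^\circ)=2\sqrt v$ and*

$$2\sqrt v\le 2\sqrt{g(x(\xi))}\le h(\xi),\qquad\forall\xi>0.\tag{2.3}$$

*Proof.* The inequality of arithmetic and geometric means gives $G(x,\xi)\ge2\sqrt{g(x)}$, and hence (2.3). Moreover, $h(\xi^\circ)\le G(x^\circ,\xi^\circ)=2\sqrt v$. □

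An interval containing $\xi^\circ$ can be computed in advance. Since $\xi^\circ=f_2(x^\circ)/\sqrt v=\sqrt v/f_1(x^\circ)$, the objective value $w$ of any feasible point satisfies

$$m_2/\sqrt w\le\xi^\circ\le\sqrt w/m_1.\tag{2.4}$$

### 2.2. THE UNDERESTIMATING FUNCTION

For $0<s<t$, let $U(\xi)=U(\xi;s,t)$ be the function of the form $a\xi+b/\xi$ that agrees with $h$ at $s$ and $t$. Explicitly,

$$U(\xi)=\alpha h(s)+\beta h(t),\qquad \alpha=\frac{s(t^2-\xi^2)}{\xi(t^2-s^2)},\quad\beta=\frac{t(\xi^2-s^2)}{\xi(t^2-s^2)}.\tag{2.5}$$

The next statement is Theorem 2.3 of [8]. We prove it by the standard argument that a minimum of linear functions is concave.

THEOREM 2.2. *$U(\xi)\le h(\xi)$ for all $\xi\in[s,t]$.*

*Proof.* We have $\alpha,\beta\ge0$, $\ \alpha s+\beta t=\xi$ and $\alpha/s+\beta/t=1/\xi$. Hence

$$h(\xi)=\alpha G(x(\xi),s)+\beta G(x(\xi),t)\ge\alpha h(s)+\beta h(t).\qquad\square$$

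## 3. Convergence of the Algorithm

### 3.1. THE BRANCH-AND-BOUND PROCEDURE

Fix $\epsilon>0$ and $0<\xi_{\min}<\xi_{\max}$. The following is the procedure of [8, Section 3.1], without its depth counter. The incumbent $\xi^*$ and its value $z$ are shared by all calls. Initially $z=+\infty$, and the first call is PSUM$(\xi_{\min},\xi_{\max})$.

**Procedure PSUM$(s,t)$**

1. Evaluate $h(s)$ and $h(t)$, and form $U=U(\,\cdot\,;s,t)$.
2. Let $r$ be a minimum point of $U$ over $[s,t]$, and let $u=U(r)$. If $u\ge z$, return.
3. Evaluate $h(r)$. If $h(r)<z$, set $z=h(r)$ and $\xi^*=r$. If $h(r)-u<\epsilon$, return.
4. Call PSUM$(s,r)$.
5. Call PSUM$(r,t)$. □

If a call reaches Step 4, we say that it *branches* and that $r$ is a *branching point*. Such a call satisfies

$$u<z\ \text{ at Step 2},\qquad h(r)\ge u+\epsilon.\tag{3.1}$$

Since $U=h$ at $s$ and $t$, it follows that $s<r<t$. The intervals arise by successive division at branching points. Thus the two ends of the interval of any call are neighbors in the set consisting of $\xi_{\min}$, $\xi_{\max}$ and the earlier branching points.

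### 3.2. FINITE TERMINATION AND GLOBAL OPTIMALITY

The first call always reaches Step 3 and gives $z$ a positive value $z_1$, which does not depend on $\epsilon$. Afterwards $z$ never increases. Let

$$q=1+\sqrt{\epsilon/z_1},\qquad K=\left\lceil\frac{\ln(\xi_{\max}/\xi_{\min})}{\ln q}\right\rceil.\tag{3.2}$$

The $K$ intervals $[q^k\xi_{\min},\,q^{k+1}\xi_{\min}]$, $k=0,\ldots,K-1$, cover $[\xi_{\min},\xi_{\max}]$. We call them *cells*.

LEMMA 3.1. *Suppose that a call other than the first branches at $r$, and that an end $\eta$ of its interval lies in the same cell as $r$. Then*

$$u\ge h(\eta)-\epsilon/2.\tag{3.3}$$

*Proof.* The point $r$ is an interior minimum point of $U(\xi)=a\xi+b/\xi$, so $ar=b/r=u/2$. Since $u<z_1$ and $|\eta-r|\le(q-1)\min\{\eta,r\}$, we obtain

$$h(\eta)-u=U(\eta)-u=u\,\frac{(\eta-r)^2}{2\eta r}\le z_1\frac{(q-1)^2}{2}=\frac\epsilon2.\qquad\square$$

THEOREM 3.2. *Let $\epsilon>0$ and $0<\xi_{\min}<\xi_{\max}$.*

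(i) *Procedure* PSUM *stops after at most $6K+1$ calls.*

(ii) *On termination, $z=h(\xi^*)<h(\xi)+\epsilon$ for all $\xi\in[\xi_{\min},\xi_{\max}]$.*

(iii) *If $\xi^\circ\in[\xi_{\min},\xi_{\max}]$, as can be ensured by* (2.4), *then*

$$v\le g(x(\xi^*))\le(z/2)^2<(\sqrt v+\epsilon/2)^2.$$

*Proof.* (i) Suppose that some cell contains at least four branching points, and let $r_0$ be the earliest. At least two of the others lie on the same side of $r_0$. Let $r_1$ and $r_2$ be the first and the second generated in this cell on that side, and let $u_1$ and $u_2$ be the values of $u$ in their calls.

For $i=1,2$, there is no branching point strictly between $r_{i-1}$ and $r_i$ when $r_i$ is generated. Hence $r_{i-1}$ is an end of the interval that is divided at $r_i$. Applying (3.3), (3.1) and (3.3) in turn, we get

$$u_2\ \ge\ h(r_1)-\epsilon/2\ \ge\ u_1+\epsilon/2\ \ge\ h(r_0).\tag{3.4}$$

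But $z\le h(r_0)$ once the call at $r_0$ has passed Step 3. The call at $r_2$ therefore returns at Step 2, a contradiction.

So there are at most $3K$ branching points. Each gives rise to two calls, and the total number of calls is at most $6K+1$.

(ii) The intervals of the calls that do not branch cover $[\xi_{\min},\xi_{\max}]$. Take one that contains $\xi$. When this call returns, either $u\ge z$ or $u>h(r)-\epsilon\ge z-\epsilon$. By Theorem 2.2, $h(\xi)\ge u>z-\epsilon$, and this remains true as $z$ decreases.

(iii) Put $\xi=\xi^\circ$ in (ii) and apply Theorem 2.1. □

Each call solves at most three convex programs. For a fixed problem and parameter interval, their total number is therefore $O(\epsilon^{-1/2})$ as $\epsilon\to0$.

The expansion in Lemma 3.1 is the analogue of expanding an interpolating parabola about its vertex, which is used for smooth variants of the Piyavskii–Shubert method (see, e.g., [3]). The order $\epsilon^{-1/2}$ is also familiar from sandwich approximation of convex functions [11], where different subdivision rules are used.

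### 3.3. SHARPNESS OF THE BOUND

The following example, which is not needed for the proof, shows that the order $\epsilon^{-1/2}$ cannot be improved for PSUM.

EXAMPLE 1. Let $X=[0,L]$ with $L>0$, let $f_1(x)=e^{-x}$ and $f_2(x)=e^x$, and let $0<\epsilon\le1$. The interval given by (2.4) is $[1,e^L]$, and $h\equiv2$ on it. For a call on $[s,t]$, put $d=\ln(t/s)$. Then

$$U(\xi)=\frac{2(\xi+st/\xi)}{s+t},\qquad u=\frac{2}{\cosh(d/2)}<2\le z,$$

so no call returns at Step 2. A call that returns at Step 3 satisfies

$$1+\frac{d^2}{8}\le\cosh\frac d2<\frac{2}{2-\epsilon}\le1+\epsilon,$$

and hence $d<\sqrt{8\epsilon}$. The intervals of these calls cover $[1,e^L]$, so there are more than $L/\sqrt{8\epsilon}$ of them. □

## 4. Extension to the Generalized Convex Multiplicative Program

Section 4 of [8] treats the problem

$$(\mathrm{GCMP})\left|\begin{array}{ll}\text{minimize}& g(x)=f_0(x)+f_1(x)\,f_2(x)\\ \text{subject to}& x\in X,\end{array}\right.\tag{4.1}$$

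where $X$ is as before, $f_0,f_1,f_2:R^n\to R$ are convex, and $f_1,f_2$ are positive on $X$.

### 4.1. MASTER PROBLEM AND UNDERESTIMATING FUNCTION

Following [8], we now define $h(\xi)$ and $x(\xi)$ by minimizing

$$G(x,\xi)=f_0(x)+\frac\xi2f_1(x)^2+\frac1{2\xi}f_2(x)^2\tag{4.2}$$

over $X$, which is again a convex program. We have $G(x,\xi)\ge g(x)$, with equality at $\xi=f_2(x)/f_1(x)$. Let $x^\circ$ be an optimal solution of (GCMP), let $v=g(x^\circ)$, and let $\xi^\circ=f_2(x^\circ)/f_1(x^\circ)$. Then

$$h(\xi^\circ)=v\le g(x(\xi))\le h(\xi),\qquad\forall\xi>0.\tag{4.3}$$

Let $p=\min_{x\in X}f_0(x)$, so that $h>p$. The objective value $w$ of any feasible point satisfies $f_1(x^\circ)f_2(x^\circ)\le w-p$, and therefore

$$m_2^2/(w-p)\le\xi^\circ\le(w-p)/m_1^2.\tag{4.4}$$

The underestimating function of [8] for this problem is

$$U(\xi;s,t)=p+\max\left\{\frac s\xi\,[h(s)-p],\ \frac\xi t\,[h(t)-p]\right\}.\tag{4.5}$$

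For each $x\in X$, the function $G(x,\xi)-p$ is a nonnegative combination of $1$, $\xi$ and $1/\xi$. Taking the minimum over $x$, we see that $\xi[h(\xi)-p]$ is nondecreasing and $[h(\xi)-p]/\xi$ is nonincreasing. Hence $U\le h$ on $[s,t]$, and (4.5) then gives equality at $s$ and $t$.

### 4.2. CONVERGENCE

THEOREM 4.1. *Let $\epsilon>0$ and $0<\xi_{\min}<\xi_{\max}$, and apply* PSUM *to* (GCMP) *with the function* (4.5). *Let $z_1$ be the first incumbent value, and define $K$ as in* (3.2) *with*

$$q=1+\frac{\epsilon}{2(z_1-p)}.$$

*Then assertions* (i) *and* (ii) *of Theorem 3.2 hold. If $\xi^\circ\in[\xi_{\min},\xi_{\max}]$, as can be ensured by* (4.4), *then $v\le g(x(\xi^*))\le z<v+\epsilon$.*

*Proof.* Define the cells with the new value of $q$. In the situation of Lemma 3.1, formula (4.5) at $\xi=r$ gives $h(\eta)-p\le q(u-p)$. Hence

$$h(\eta)-u\le(q-1)(u-p)\le(q-1)(z_1-p)=\epsilon/2,$$

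which is (3.3). The proofs of (i) and (ii) used only this inequality and the fact that $U\le h$ with equality at the ends, so they apply unchanged. The last assertion follows from (ii) and (4.3). □

For a fixed problem and parameter interval, the number of convex programs solved is now $O(\epsilon^{-1})$ as $\epsilon\to0$.

## References

1. Bouttier, C., T. Cesari, M. Ducoffe, and S. Gerchinovitz (2020), 'Regret Analysis of the Piyavskii–Shubert Algorithm for Global Lipschitz Optimization', arXiv:2002.02390.
2. Danilin, Yu. M. (1971), 'Estimation of the Effectiveness of a Certain Algorithm for Finding the Absolute Minimum', *USSR Computational Mathematics and Mathematical Physics* **11**(4), 261–267.
3. Gokcesu, K. and H. Gokcesu (2021), 'Cumulative Regret Analysis of the Piyavskii–Shubert Algorithm and Its Variants for Global Optimization', arXiv:2108.10859.
4. Goyal, V., L. Genc-Kaya, and R. Ravi (2011), 'An FPTAS for Minimizing the Product of Two Non-negative Linear Cost Functions', *Mathematical Programming* **126**, 401–405.
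5. Hansen, P., B. Jaumard, and S.-H. Lu (1991), 'On the Number of Iterations of Piyavskii's Global Optimization Algorithm', *Mathematics of Operations Research* **16**, 334–350.
6. Kern, W. and G. J. Woeginger (2007), 'Quadratic Programming and Combinatorial Minimum Weight Product Problems', *Mathematical Programming* **110**, 641–649.
7. Konno, H. and T. Kuno (1992), 'Linear Multiplicative Programming', *Mathematical Programming* **56**, 51–64.
8. Kuno, T. and H. Konno (1991), 'A Parametric Successive Underestimation Method for Convex Multiplicative Programming Problems', *J. of Global Optimization* **1**, 267–285.
9. Kuno, T., Y. Yajima, and H. Konno (1993), 'An Outer Approximation Method for Minimizing the Product of Several Convex Functions on a Convex Set', *J. of Global Optimization* **3**, 325–335.
10. Piyavskii, S. A. (1972), 'An Algorithm for Finding the Absolute Extremum of a Function', *USSR Computational Mathematics and Mathematical Physics* **12**(4), 57–67.
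11. Rote, G. (1992), 'The Convergence Rate of the Sandwich Algorithm for Approximating Convex Functions', *Computing* **48**, 337–361.
12. Shubert, B. O. (1972), 'A Sequential Method Seeking the Global Maximum of a Function', *SIAM J. on Numerical Analysis* **9**, 379–388.
13. Tanaka, T., P. T. Thach, and S. Suzuki (1988), 'Methods for an Optimal Ordering Policy for Jointly Replenished Products by Nonconvex Minimization Techniques', Department of Mechanical Engineering, Sophia University (as cited in [8]).
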